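# A Folk Theorem for Generalized Nash Equilibria in Linearized Inviscid Gas Transport with Capacity-Constrained Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the solution set of the generalized Nash equilibrium problem (GNEP) by which Grimm, Hintermüller, Huber, Schewe, Schmidt, and Zöttl model Cournot suppliers sharing a gas pipe. We remove viscosity and regularization, linearize at a constant state, and admit bounded measurable flows. Variational equilibria still exist and have unique sales, but the other equilibria can be almost arbitrary. Suppose that the pipe satisfies a damping condition, that one firm's injection capacity is at most the initial flow, and that no single firm is needed to reach the upper flow bound. Then every slowly varying, balanced schedule that respects explicit margins and ends with a refill phase is a limit of exact open-loop equilibria. In these equilibria no firm has any feasible alternative, so they do not depend on the objectives. For long horizons, a wide pressure band, and capacities at most the minimum flow, every sales path within the flow bounds is attained in the limit. Smooth strategies yield the same outcomes as approximate equilibria.

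## 1 Introduction

A game with shared constraints usually has many generalized Nash equilibria. Theory and algorithms therefore concentrate on *variational equilibria* (VEs), which solve one variational inequality over the joint feasible set [4, 13]. How much a VE says about the game depends on how far the other equilibria can be from it.

Grimm et al. [6] introduced a GNEP in which firms ship gas through a pipe and compete in quantities at its exit. Each firm has an injection capacity and may not sell more in total than it injects. Pressure and mass flow are bounded along the entire pipe. For a viscous, linearized flow model and regularized objectives, they prove that a VE exists. They also note that equilibria give lower bounds on the optimal welfare. Their numerical scheme follows the characteristics of the inviscid system, and they propose hyperbolic models as a next step.

We ask how far this theory extends when viscosity and regularization are removed. For VEs there is no obstacle: they exist, and they determine the sales of every firm. For general equilibria we construct a strong obstruction. Call a feasible profile *locked* if no firm can change its strategy at all. We show that locked profiles approximate every slowly varying, balanced schedule that respects certain margins and ends by refilling the pipe. We assume a constant reference state, a damping condition that holds for long horizontal pipes, and a common capacity in an explicit range.

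Consequently, the welfare bound obtained from an equilibrium can be as poor as that from the worst feasible point. We exhibit a market with $M\ge3$ identical firms whose VE is the classic Cournot outcome, with no shared constraint active. The long-run efficiencies of its equilibria fill exactly the interval $[(2M-3)/(M-1)^2,\,1]$. Both the cartel outcome and the competitive outcome occur as limits.

The construction uses withdrawal pulses that carry almost no gas but reach the upper flow bound. Every wave emitted at the entry must cross these pulses, so no firm can inject more. Reflection at the entry turns this into a barrier against selling less. The mass balance then removes all remaining freedom.

Our work relates to three strands of the literature. In finite dimensions, continua of equilibria are well known [7], and their generic structure is described in [2]. The closest result is due to Kulkarni [10], who shows that an equilibrium can be arbitrarily inefficient even if every VE is efficient. There, the loss comes from dividing a saturated capacity badly among unequal users. Here the firms may be identical, the VE is uncongested, and the aggregate path itself is indeterminate.

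For PDE-constrained GNEPs, existence and stationarity theory was developed in [8, 9], and the model of [6] was extended to networks in [3]. Bongarti and Hintermüller [1] recently proved existence and first-order conditions for state-constrained games with linear hyperbolic dynamics, including gas flow, under a compactness assumption on the strategy-to-state map. We know of no earlier result on how large the equilibrium set of such a game can be.

Finally, folk theorems for repeated games [5] support many outcomes by threats. Our strategies are chosen once, and no firm observes or reacts to another.

Section 2 states the model, and Sect. 3 analyzes the flow equations. The locked profiles are constructed in Sect. 4. We discuss market outcomes in Sect. 5 and conclude in Sect. 6.

**Notations** We write $y:=1-x$ and $\omega(x):=\min\{x,y\}$ for $x\in[0,1]$. The norm of $L^1(0,T)$ is $\|\cdot\|_1$. Relations between measurable functions hold almost everywhere. Constants $C$ depend only on the coefficients $\mu,\nu$ below, and constants $C_T$ may also depend on $T$.

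## 2 The GNEP without Viscosity

We take system (18.1) of [6] with zero viscosity and a constant reference state. Let $L$ be the length of the pipe and $c_s$ the speed of sound. We measure length in units of $L$ and time in units of $L/c_s$, and we multiply the pressure by the cross-sectional area divided by $c_s$. This gives

$$p_t+q_x=0,\qquad q_t+p_x=-(\mu+\nu)q+(\nu-\mu)p\qquad\text{in }(0,1)\times(0,T),\tag{1}$$

where

$$\mu+\nu=\frac{\lambda L}{D}\,\mathrm{Ma},\qquad d:=\nu-\mu=\frac{\lambda L}{2D}\,\mathrm{Ma}^2-\frac{\mathsf g L\sin\varphi}{c_s^2}.$$

Here $\lambda$ is the friction coefficient, $D$ the diameter, $\varphi$ the slope, $\mathsf g$ the gravitational acceleration, and $\mathrm{Ma}$ the Mach number of the reference state. The initial state $(p_0(x),q_0)$ is a stationary solution of (1).

Firm $i\in\{1,\dots,M\}$ chooses $u_i=(a_i,b_i)\in L^\infty(0,T)^2$, its injection and its withdrawal. The totals $a=\sum_ia_i$ and $b=\sum_ib_i$ are the boundary values $q(0,\cdot)$ and $q(1,\cdot)$. They determine the state, including the boundary pressures. With a common injection capacity $\kappa$, firm $i$ maximizes

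$$\Pi_i(u):=\int_0^T\big((\beta-\alpha b)\,b_i-c_ia_i\big)\,dt$$

subject to the private constraints

$$0\le a_i\le\kappa,\qquad b_i\ge0,\qquad\int_0^T(b_i-a_i)\,dt\le0\tag{2}$$

and the shared constraints

$$\underline p\le p\le\bar p,\qquad\underline q\le q\le\bar q,\qquad\underline q\le a,b\le\bar q.\tag{3}$$

These are the inequality constraints of [6, Corollary 18.1] on the flows and the state. Let $\mathcal C$ be the set of profiles satisfying (3) and all constraints (2). An *equilibrium* is a profile $u\in\mathcal C$ such that each $u_i$ maximizes $\Pi_i(\cdot,u_{-i})$ over $\{v:(v,u_{-i})\in\mathcal C\}$.

**Definition 1** A profile $u\in\mathcal C$ is *locked* if, for every $i$, the inclusion $(v,u_{-i})\in\mathcal C$ implies $v=u_i$.

A locked profile is an equilibrium for any objectives. We put $\Delta:=\bar q-\underline q$ and assume the following throughout.

**Assumption.**

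- (i) $2\le\mu\le\nu$.
- (ii) $0<\underline q<q_0<\bar q$, and $\underline p<p_0<\bar p$ on $[0,1]$.
- (iii) $\kappa\le q_0$ and $(M-1)\kappa\ge\bar q$.
- (iv) $\alpha,\beta,c_i\in L^\infty(0,T)$ and $\alpha\ge\alpha_{\min}>0$.

The pipe of [6, Sect. 18.5], linearized at its initial entry state, has $\mu\approx12.9$ and $\nu\approx13.2$, so it satisfies (i). Condition (iii) implies $M\ge3$.

## 3 Wave Structure of the Gas Flow System

Define $w=(r,\ell)$ by $p-p_0=r+\ell$ and $q-q_0=r-\ell$, and put $A=a-q_0$, $B=b-q_0$. We extend $w,A,B$ by zero to $t<0$. With

$$D_+:=\partial_t+\partial_x+\mu,\qquad D_-:=\partial_t-\partial_x+\nu,$$

system (1) is the case $F=0$ of

$$D_+r=\nu\ell+F_1,\qquad D_-\ell=\mu r+F_2,\qquad(r-\ell)(0,\cdot)=A,\qquad(r-\ell)(1,\cdot)=B.\tag{4}$$

Solutions are understood in integrated form along almost every characteristic. The *emitted waves* $f,g$ vanish for $t<0$ and are defined for $t\ge0$ by

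$$f(t)=A(t)+e^{-\nu}g(t-1),\qquad g(t)=-B(t)+e^{-\mu}f(t-1).\tag{5}$$

We first recall that these waves carry all discontinuities of the state. This principle is classic; see, e.g., [12].

**Lemma 1** *For bounded measurable $A,B,F$, problem (4) has a unique bounded solution.*

*(a) If $F=0$, then*

$$\begin{aligned}q&=q_0+e^{-\mu x}f(t-x)-e^{-\nu y}g(t-y)+q^c,\\ p&=p_0+e^{-\mu x}f(t-x)+e^{-\nu y}g(t-y)+p^c.\end{aligned}\tag{6}$$

*Here $p^c,q^c$ are continuous on $[0,1]\times[0,T]$, $q^c$ vanishes at $x=0$ and $x=1$, and $|p^c|+|q^c|\le C_T(\|f\|_1+\|g\|_1)$.*

*(b) If $A=B=0$, then $\|w(\cdot,t)\|_\infty\le e^{d}\int_0^t\|F(\cdot,s)\|_\infty\,ds$.*

*Proof.* Let $\mathcal TF$ solve (4) with $A=B=0$ and without the coupling term $\mathcal Kw:=(\nu\ell,\mu r)$. It is obtained by following a characteristic back to $t=0$, reflecting at the ends. One integrates $F_1$ on the right-going legs and $F_2$ on the left-going legs, with exponential weights in $(0,1]$. Hence $\mathcal T$ preserves positivity and continuity, and $\|\mathcal TF(\cdot,t)\|_\infty\le\int_0^t\|F(\cdot,s)\|_\infty\,ds$.

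With $w^0:=(e^{-\mu x}f(t-x),\,e^{-\nu y}g(t-y))$, problem (4) is the Volterra equation $w=w^0+\mathcal TF+\mathcal{TK}w$. Its unique solution is the uniformly convergent series $\sum_{k\ge0}(\mathcal{TK})^k(w^0+\mathcal TF)$.

In $\mathcal{TK}w^0$, each of $f$ and $g$ is integrated only along legs on which its argument moves with speed $2$. Thus $\mathcal{TK}w^0$ is a finite sum of weighted integrals of $f$ and $g$ whose weights and limits are continuous in $(x,t)$. It is therefore continuous and bounded by $C_T(\|f\|_1+\|g\|_1)$. For $F=0$ the same follows for $w-w^0$, whose two components agree at both ends. This proves (a).

For (b), note that $e^{dx}(1,1)$ is a stationary solution with zero flow. So $e^{dx}(1,1)\int_0^t\|F(\cdot,s)\|_\infty\,ds$ solves (4) with a source that dominates $\pm F$. Positivity of the series gives the claim. □

By (a), the state depends continuously on $(a,b)$ in $L^2$. If $a,b$ are smooth and equal to $q_0$ near $t=0$, the state is smooth: difference quotients in $t$ converge uniformly, and (1) supplies the derivatives in $x$. By approximation, all solutions satisfy

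$$\int_0^1(p-p_0)(x,t)\,dx=\int_0^t(a-b)\,ds.\tag{7}$$

Next we describe slowly varying flows. Let

$$\chi(x):=\frac{1-e^{-dy}}{1-e^{-d}}\quad(\chi:=y\text{ if }d=0),\qquad V(t):=\int_0^t\big(|a''|+|b''|\big)\,ds.$$

Then $y\le\chi\le1$ and $\chi''=d\chi'$.

**Lemma 2** *If $a,b$ are smooth and equal to $q_0$ near $t=0$, then*

$$|q_t|+|q_x-(a-b)\chi'|\le CV(t).$$

*Proof.* Write (1) as $z_t+\mathcal Az=0$, where $z=(p,q)$ and $\mathcal Az=(q_x,\,p_x+(\mu+\nu)q-dp)$. The pair $\zeta:=(-\chi',0)$ satisfies $\mathcal A\zeta=0$. Solving a linear ODE for each pressure, we find $z_a=(p_a,\chi)$ and $z_b=(p_b,1-\chi)$ with $\mathcal Az_a=-\zeta$ and $\mathcal Az_b=\zeta$. Then

$$z_t-(a-b)\zeta-a'z_a-b'z_b$$

has zero initial values and zero boundary flows, and it solves the system with source $-a''z_a-b''z_b$. Lemma 1(b) and $|a'|+|b'|\le V$ give $|z_t-(a-b)\zeta|\le CV(t)$. It remains to use $p_t=-q_x$. □

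Our last lemma treats withdrawal pulses that are absorbed at the entry. Their remainder $q^c$ is small if they carry little gas, but its slope need not be. We need a bound on this slope because the flow constraints will be active at the ends. Put

$$\gamma:=\frac{\mu\nu e^{-\nu}}{1-e^{-\mu-\nu}},\qquad\Gamma(x):=\tfrac12\big(\gamma e^{-\mu x}+\gamma e^{-\mu-\nu y}+\mu\nu\,ye^{-\nu y}\big).$$

Note that $\Gamma(0)=\gamma$ and $\Gamma(1)=e^{-\mu}\gamma$.

**Lemma 3** *Let $\pi$ be measurable with $0\le\pi\le\Delta$ and $\pi=0$ for $t<0$. For $A(t)=e^{-\nu}\pi(t-1)$ and $B=\pi$, we have $f=0$ and $g=-\pi$. Moreover, $q^c(\cdot,t)$ is Lipschitz for every $t$, and*

$$-C_T\|\pi\|_1\le q^c_x\le\Delta\,\Gamma(x)+C_T\|\pi\|_1.$$

*Proof.* The first claim follows from (5). For the second, Lemma 1(a) and mollification allow us to assume that $\pi$ is smooth and vanishes near $t=0$. We write $O$ for any term bounded by $C_T\|\pi\|_1$. In particular, $q^c=O$.

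We have $q-q_0=n+q^c$ with $n:=e^{-\nu y}\pi(t-y)$. By (4), $D_+D_-(q-q_0)=\mu\nu(q-q_0)$, while $D_-n=0$. Hence $X:=-D_-q^c$ and $Y:=D_+q^c$ satisfy

$$-D_+X=D_-Y=\mu\nu(n+q^c),\qquad2q^c_x=X+Y+dq^c.$$

Since $q^c$ vanishes at the ends, $X=Y$ there. The integral of $n$ along a right-going characteristic is $O$. Integration along characteristics thus gives

$$X(x,t)=e^{-\mu x}X(0,t-x)+O,\qquad Y(x,t)=e^{-\nu y}\big(Y(1,t-y)+\mu\nu\,y\,\pi(t-y)\big)+O.$$

For $G:=X(0,\cdot)=Y(0,\cdot)$ we obtain $Y(1,t)=e^{-\mu}G(t-1)+O$ and

$$G(t)=e^{-\mu-\nu}G(t-2)+\mu\nu e^{-\nu}\pi(t-1)+O.$$

Summing the geometric series shows that $G$ lies in $[0,\gamma\Delta]$ up to $O$. Inserting this into $X+Y$ completes the proof. □

## 4 Analysis of the Equilibrium Set

We begin with the part of the theory that extends. Following [4], a VE is a profile $u\in\mathcal C$ with $\sum_i\langle\nabla_{u_i}\Pi_i(u),v_i-u_i\rangle_{L^2}\le0$ for all $v\in\mathcal C$. Every VE is an equilibrium. The next result is an application of the standard Cournot potential [11].

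**Proposition 1** *A VE exists, and all VEs have the same sales $b_1,\dots,b_M$.*

*Proof.* The set $\mathcal C$ is bounded, convex, and closed in $L^2$. It contains the stationary profile $u^\circ$ given by $a_i=b_i=q_0/M$. The functional

$$\Phi(u):=\int_0^T\Big(\beta b-\frac\alpha2\Big(b^2+\sum_ib_i^2\Big)-\sum_ic_ia_i\Big)dt$$

is continuous and concave, and $\nabla_{u_i}\Phi=\nabla_{u_i}\Pi_i$. So the VEs are its maximizers on $\mathcal C$, which exist by weak compactness. Strict concavity in $(b_1,\dots,b_M)$ gives uniqueness of the sales. □

We turn to locked profiles. Measurable sets $E_1,\dots,E_M\subset\mathbb R$ are called *channels* if they are pairwise disjoint and $2$-periodic, and each meets every open interval in positive measure. Channels of arbitrarily small measure per period exist by a standard construction; cf. [14]. Enumerate the pairs $(I,i)$ with $I\subset(0,2)$ a rational interval. For each pair, add to $E_i$ a small compact nowhere dense subset of $I$ of positive measure that avoids all earlier choices. Then extend periodically. We write

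$$E:=(E_1\cup\dots\cup E_M)\cap(0,T-1).$$

**Proposition 2** *Let $T>3$ and $u\in\mathcal C$. Suppose that there are channels such that the following hold for all $i$.*

- *(L1) The emitted wave $f$ is continuous on $[0,T]$.*
- *(L2) $b=\bar q$ on $E$, $a=\bar q$ on $(E+1)\cap(T-2,T)$, and $b=\underline q$ on $(T-1,T)$.*
- *(L3) $b_i=0$ on $E_i\cap(0,T-1)$, and $a_i=\kappa$ on $(E_i+1)\cap(0,T)$.*
- *(L4) $b_i(t)\,a_i(t+1)=0$ for $t\in(0,T-1)$, and $\int_0^Ta_i=\int_0^Tb_i$.*

*Then $u$ is locked.*

*Proof.* Consider a feasible deviation of firm $i$, with flow $\tilde q$ and remainder $\tilde q^c$. The resulting changes satisfy

$$\delta f(t)=\delta a(t)+e^{-\nu}\delta g(t-1),\qquad\delta g(t)=-\delta b(t)+e^{-\mu}\delta f(t-1).\tag{8}$$

We show that neither emitted wave can increase, and then use the mass balance.

*Step 1: the firm's own channel.* By (L3), $\delta a\le0$ on $E_i+1$ and $\delta b\ge0$ on $E_i\cap(0,T-1)$. Since $E_i-1=E_i+1$, induction over unit time intervals in (8) gives $\delta f\le0$ on $(E_i+1)\cap(0,T)$ and $\delta g\le0$ on $E_i\cap(0,T-1)$.

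*Step 2: $\delta f\le0$ on $(0,T)$.* We use the coordinates $s=t-x$ and $\tau=t-y$, so that $x=(1+\tau-s)/2$. Combine $\tilde q\le\bar q$ with (6), Step 1, and Fubini's theorem. For almost every $s$, we obtain

$$q_0+e^{-\mu x}(f+\delta f)(s)-e^{-\nu y}g(\tau)+\tilde q^c(x,t)\le\bar q\tag{9}$$

for almost every $\tau\in E_i\cap(0,T-1)$ with $(x,t)\in(0,1)\times(0,T)$. Since $E_i$ meets every interval in positive measure, we may take the following limits through such $\tau$.

If $0<s<T-2$, let $\tau\uparrow s+1$, so that $x\to1$. By (5), (L1), and (L2),

$$g(\tau)=e^{-\mu}f(\tau-1)-(\bar q-q_0)\to e^{-\mu}f(s)-(\bar q-q_0).$$

As $\tilde q^c(x,t)\to0$, inequality (9) yields $e^{-\mu}\delta f(s)\le0$.

If $T-2<s<T$, let $\tau\downarrow s-1$, so that $x\to0$. Now

$$e^{-\nu}g(\tau)=f(\tau+1)-(\bar q-q_0)\to f(s)-(\bar q-q_0),$$

and (9) yields $\delta f(s)\le0$.

*Step 3: $\delta g\le0$ on $(0,T)$.* If $b_i(t)=0$, then $\delta b(t)\ge0$. The same holds for $t>T-1$, since $b=\underline q$ there. In both cases $\delta g(t)\le e^{-\mu}\delta f(t-1)\le0$. At all other times, (L4) gives $a_i(t+1)=0$. Then $\delta a(t+1)\ge0$, and $e^{-\nu}\delta g(t)=\delta f(t+1)-\delta a(t+1)\le0$.

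*Step 4: the balance.* By (2) and (L4), $\int_0^T(\delta a-\delta b)\ge0$. On the other hand, (8) and the signs just proved give

$$\begin{aligned}\int_0^T(\delta a-\delta b)&=\int_0^T(\delta f+\delta g)-\int_0^{T-1}\big(e^{-\mu}\delta f+e^{-\nu}\delta g\big)\\&\le-(1-e^{-\mu})\|\delta f\|_1-(1-e^{-\nu})\|\delta g\|_1.\end{aligned}$$

Hence $\delta f=\delta g=0$, and so $\delta a=\delta b=0$. □

We now specify the schedules that can be locked. For a pair $(a,b)$, extended by $q_0$ to $t<0$, put

$$N(t):=\bar q-b(t),\qquad h(t):=a(t)+e^{-\nu}N(t-1).$$

Thus $N$ is the height of a pulse that reaches $\bar q$ at the exit, and $h$ is the injection that absorbs it at the entry. Let $a^\sharp:=\bar q-e^{-\nu}\Delta$.

**Definition 2** A pair $(a,b)\in C^\infty([0,T])^2$ is an *$\eta$-slow schedule* if the following hold.

- (S1) $a=b=q_0$ on $[0,1]$, and $\int_0^Ta=\int_0^Tb$.
- (S2) $(a,b)=(a^\sharp,\underline q)$ on $[T-3,T]$.
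- (S3) $a>\underline q$ and $\underline q<b<\bar q$ on $[0,T-3)$. Moreover, $h<\bar q$ on $[0,T-3]$ and $h\ge\kappa$ on $[0,T]$.
- (S4) $V(t)\le\eta\min\{a(t)-\underline q,\,N(t)\}$ for all $t\in[0,T]$.
- (S5) Its pressure satisfies $\underline p+\Delta<p<\bar p$ on $[0,1]\times[0,T]$.

Condition (S2) is the refill phase, which lasts three transit times of sound. We can now state the main result.

**Theorem 1** *Under the standing Assumption, there is $\eta=\eta(\mu,\nu)\in(0,1]$ with the following property. For every $\eta$-slow schedule $(a,b)$ and every $\varepsilon>0$, there is a locked profile whose totals satisfy $\hat b=b$ and $|\hat a-a|\le\varepsilon$ outside a set of measure at most $\varepsilon$. In particular, $(a,b)$ is an $L^2$-limit of equilibrium flows, whatever the objectives are.*

*Proof.* We first measure the room that the schedule leaves for pulses. We then insert the pulses and finally divide the flows among the firms.

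*Step 1: room for pulses.* Let $(p,q)$ be the state of the schedule, and put

$$v:=\bar q-q-e^{-\nu y}N(t-y),\qquad H:=\bar q-h,\qquad\psi:=1-e^{-\nu y}-(1-e^{-\nu})\chi.$$

By (S2) and (S3), $H\ge0$ on $[0,T]$ and $H>0$ on $[0,T-3]$. Since $|N'|\le V$, we have $H=(1-e^{-\nu})N-(a-b)$ up to an error of at most $V(t)$.

The functions $v-N(t)\psi-H(t)\chi$ and $q-b-(a-b)\chi$ vanish at both ends of the pipe. By Lemma 2, their $x$-derivatives are bounded by $C_1V(t)$, where $C_1=C_1(\mu,\nu)$. Hence both are at most $C_1V(t)\omega(x)$ in absolute value. With (S4) and $\chi\ge y$, this gives

$$v\ge N(\psi-C_1\eta\,\omega)+Hy,\qquad q-\underline q\ge(a-\underline q)(1-C_1\eta)\,y+(b-\underline q)(1-\chi).\tag{10}$$

By Lemma 4 in Appendix A, $\psi\ge c_\psi\omega$ for some $c_\psi\in(0,1]$, and we can fix

$$\gamma<\gamma_1<\gamma_2<\min\{\psi'(0),\,3/4\}.$$

Choose $x_0\in(0,1/2)$ such that $\psi(x)\ge\gamma_2x$ on $[0,x_0]$ and $\Gamma<\gamma_1$ on $[0,x_0]\cup[1-x_0,1]$. Then choose $\eta\le1$ with $C_1\eta\le\min\{c_\psi/2,\,\gamma_2-\gamma_1\}$. All these choices depend only on $\mu$ and $\nu$.

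Consider the two boundary regions

$$Z_0:=\{x\le x_0,\ t\ge T-3\},\qquad Z_1:=\{y\le x_0,\ a(t)-\underline q>3\Delta/4\}.$$

We claim that, for some $c'>0$ depending on the schedule,

$$\begin{aligned}v&\ge\gamma_1\Delta\,x\ \text{ on }Z_0,&\qquad v&\ge c'y\ \text{ off }Z_0,\\ q-\underline q&\ge\gamma_1\Delta\,y\ \text{ on }Z_1,&\qquad q-\underline q&\ge c'\ \text{ off }Z_1.\end{aligned}\tag{11}$$

On $Z_0$ we have $N=\Delta$, so (10) gives the first bound. Off $Z_0$, either $t\le T-3$ and $H$ is bounded away from zero, or $x\ge x_0$ and $\omega\ge x_0y$. The bound on $Z_1$ follows from $\frac34(1-C_1\eta)\ge\gamma_1$.

For the last bound, note that $a^\sharp-\underline q=(1-e^{-\nu})\Delta>3\Delta/4$. So the compact set of times with $a-\underline q\le3\Delta/4$ lies in $[0,T-3)$, where $b>\underline q$. By (10), $q-\underline q$ is then positive on the closure of the complement of $Z_1$. This proves (11).

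*Step 2: inserting the pulses.* Take channels, and let $o(1)$ refer to the limit in which their measure per period tends to zero. Fix $\phi\in C_c^\infty(0,T-3)$ with $\phi\ge0$ and $\int\phi=1$. Put

$$\pi:=N\mathbf 1_E,\qquad\theta:=(1-e^{-\nu})\|\pi\|_1,\qquad\hat a:=a+\theta\phi+e^{-\nu}\pi(\cdot-1),\qquad\hat b:=b+\pi.$$

Then $\theta=o(1)$ and $\int_0^T\hat a=\int_0^T\hat b$. For thin channels, the totals are as close to $(a,b)$ as required. They also lie in $[\underline q,\bar q]$, because $\hat a\le\bar q-H+\theta\phi$.

By Lemma 3 and linearity, $(\hat a,\hat b)$ emits the same wave $f$ as the smooth pair $(a+\theta\phi,b)$. This gives (L1). Condition (L2) holds by construction, since $H=0$ on $[T-2,T]$.

Let $(p^\phi,q^\phi)$ be the smooth response to $(A,B)=(\phi,0)$, and let $(p^c,q^c)$ be the remainder produced by the pulses. With $n:=e^{-\nu y}\pi(t-y)$ and $\rho:=q^c+\theta q^\phi$, the new state is

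$$\hat p=p-n+p^c+\theta p^\phi,\qquad\hat q=q+n+\rho.$$

Since $0\le n\le\Delta$, the pressure bounds follow for thin channels from (S5) and Lemma 1(a). Since $0\le n\le e^{-\nu y}N(t-y)$, the flow bounds follow if $-(q-\underline q)\le\rho\le v$.

To verify this, recall that $q^c$ vanishes at both ends. The function $q^\phi$ vanishes at $x=1$, and also at $x=0$ for $t\ge T-3$. Lemma 1(a) and integration of the bounds in Lemma 3 therefore give, for thin channels,

$$|\rho|\le o(1),\qquad\rho\le o(1)\,y,\qquad\rho\le\gamma_1\Delta\,x\ \text{ on }Z_0,\qquad\rho\ge-\gamma_1\Delta\,y\ \text{ on }Z_1.$$

Comparison with (11) proves (3).

*Step 3: dividing the flows.* Partition $(-1,T-1)$ into intervals $I_1,\dots,I_M$ over which

$$k(t):=\frac{a(t+1)}{M-1}+b(t)\mathbf 1_{\{t>0\}}$$

has equal integrals. The *seller* at time $t$ is firm $j$ if $t\in I_j\setminus E_j$, and firm $j+1$ (modulo $M$) if $t\in I_j\cap E_j$. Thus firm $i$ is never the seller on $E_i$.

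For $t\in(0,T-1)$, the seller withdraws all of $\hat b(t)$. For $t\in(-1,T-1)$, the seller at time $t$ injects nothing at time $t+1$, and the others act as follows.

- If $t$ lies in no channel, they share $\hat a(t+1)$ equally.
- If $t\in E_i$, firm $i$ injects $\kappa$, and the remaining $M-2$ firms share $\hat a(t+1)-\kappa$ equally.

In the second case, $\hat a(t+1)\ge h(t+1)\ge\kappa$ for $t>0$, and $\hat a(t+1)\ge q_0\ge\kappa$ for $t<0$. Together with $\hat a\le\bar q\le(M-1)\kappa$, this shows $0\le a_j\le\kappa$ for all $j$.

It remains to assign the withdrawals on $(T-1,T)$. The surpluses $m_j:=\int_0^Ta_j-\int_0^{T-1}b_j$ sum to $\underline q$ and satisfy

$$m_j=\frac1{M-1}\int_0^Ta-\int_{I_j}k+o(1).$$

The main term does not depend on $j$. Hence $m_j=\underline q/M+o(1)$, which is positive for thin channels. We set $b_j:=m_j$ on $(T-1,T)$. The profile now lies in $\mathcal C$ and satisfies (L3) and (L4), so it is locked by Proposition 2. □

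On long horizons, slowness and the refill phase no longer restrict the outcome. Define

$$q_*:=\max\Big\{\underline q,\ \frac{\kappa-e^{-\nu}\bar q}{1-e^{-\nu}}\Big\}.$$

Then $q_*<q_0$, and $q_*=\underline q$ whenever $\kappa\le\underline q$.

**Corollary 1** *There is $P=P(\mu,\nu,\underline q,q_0,\bar q)$ such that the following holds if $\underline p+P\le p_0\le\bar p-P$. For every measurable $Q:(0,1)\to[q_*,\bar q]$, there are locked profiles for all large $T$ whose totals satisfy*

$$a^T(T\,\cdot)\to Q\quad\text{and}\quad b^T(T\,\cdot)\to Q\qquad\text{in }L^2(0,1)\text{ as }T\to\infty.$$

*If $q_*=\underline q$, the limits of rescaled equilibrium sales are therefore exactly the measurable functions with values in $[\underline q,\bar q]$.*

*Proof.* We first build a closing maneuver that depends on neither $Q$ nor $T$. Put

$$\sigma:=\min\{q_0-\underline q,\ a^\sharp-\underline q,\ (\bar q-q_0)/2\}.$$

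In its last part, $(a,b)=(1-\xi)(q_0,q_0)+\xi(a^\sharp,\underline q)$. Here $\xi$ is smooth, increases strictly from $0$ to $1$, and then stays at $1$ for three time units. We make the increase so slow that it adds at most $\eta\sigma/3$ to $V$. Let $m>0$ be the integral of $a-b$ over this part.

Before it, we keep $a=q_0$ and add to $b=q_0$ a smooth nonnegative bump of integral $m$. A sufficiently long bump has height at most $\sigma$ and adds at most $\eta\sigma/3$ to $V$.

During the bump, $q_0\le h\le h_0:=q_0+e^{-\nu}(\bar q-q_0)<\bar q$. Afterwards,

$$h(t)=(1-\xi)h_0+\xi\bar q-e^{-\nu}\big(b(t-1)-b(t)\big),\qquad0\le b(t-1)-b(t)\le\sigma.$$

So $h\ge q_0\ge\kappa$, and $h<\bar q$ up to and including the time at which $\xi$ reaches $1$. Thus the maneuver is balanced and satisfies (S2) and (S3). Let $T_1$ be its duration.

By density and a diagonal argument, we may assume that $Q$ is smooth, takes values in $(q_*,\bar q)$, and equals $q_0$ near $0$ and $1$. Set $a=b=Q(t/(T-T_1))$ until time $T-T_1$, and append the maneuver. On the first part, $V=O(1/T)$ and $h=(1-e^{-\nu})Q+e^{-\nu}\bar q+O(1/T)$. Hence (S1)–(S4) hold for large $T$.

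By Lemma 2, $q$ and $q_t$ are bounded independently of $Q$ and $T$. By (1), so is $(p-p_0)_x-d(p-p_0)$. By (7), the spatial mean of $p-p_0$ is at most $m$ in absolute value. Solving this ODE in $x$ bounds $|p-p_0|$ independently of $Q$ and $T$, so (S5) holds for a suitable $P$. Theorem 1 now gives the profiles. The last statement follows because (3) confines all sales to $[\underline q,\bar q]$. □

**Remark 1** Proposition 2 does not use the pressure bounds to exclude deviations. The profiles above therefore stay locked when $\bar p$, and with it the linepacking ability, is increased. At each of them, the firm-wise Slater condition of [6, Remark 18.2] fails for every firm.

**Remark 2** In [6], the firms also choose boundary pressures, and their mean enters the boundary condition. This does not affect our result. Let every firm choose the pressure trace of the locked state. A deviating firm cannot change the flows, hence neither the trace nor its own pressure.

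Our exact equilibria are discontinuous. The same outcomes arise from smooth strategies if an arbitrarily small loss of profit is tolerated.

**Proposition 3** *Let $u$ be locked. There are smooth profiles $u^n\in\mathcal C$, equal to $u^\circ$ near $t=0$ and satisfying (3) strictly, such that $u^n\to u$ in $L^2$ and*

$$\max_i\ \sup_{(v,u^n_{-i})\in\mathcal C}\big(\Pi_i(v,u^n_{-i})-\Pi_i(u^n)\big)\to0.$$

*Proof.* Adding a small nonnegative bump to each injection in $u^\circ$ gives a smooth profile $u^+\in\mathcal C$ for which (3) and all balances are strict.

Extend $u$ by $u^\circ$ to $t<0$, and let $\tilde u^n$ be its convolution with a mollifier compactly supported in $(0,n^{-2})$. Since (1) is autonomous and the initial state is stationary, the state is mollified in the same way. So all pointwise bounds persist, and the balances are violated by at most $O(n^{-2})$. For large $n$, the profile $u^n:=(1-\frac1n)\tilde u^n+\frac1nu^+$ lies in $\mathcal C$ and satisfies (3) strictly. It converges to $u$.

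Let $v^n$ be any feasible deviations of firm $i$ from $u^n$. Since $\mathcal C$ is weakly compact and $u$ is locked, $v^n$ converges weakly to $u_i$. The rivals' flows converge strongly, and $\Pi_i$ is concave in the firm's own variables. Hence $\limsup\Pi_i(v^n,u^n_{-i})\le\Pi_i(u)=\lim\Pi_i(u^n)$. □

Subtracting a nonnegative regularizer $\vartheta\mathcal R_i(u_i)$ from $\Pi_i$ raises the gain from a deviation by at most $\vartheta\mathcal R_i(u_i^n)$. So for every $\varepsilon>0$ and each large $n$, the profile $u^n$ is an $\varepsilon$-equilibrium of the $H^1$-regularized inviscid game for all sufficiently small weights $\vartheta$.

## 5 An Example: The Influence of Equilibrium Selection on Market Outcomes

Consider $M\ge3$ identical firms and the constant data

$$\alpha=1,\qquad\beta=2,\qquad c_i=1,\qquad\bar q=1,\qquad\kappa=\underline q=\frac1{M-1},\qquad q_0=\frac M{M+1}.$$

Fix any $2\le\mu\le\nu$ and pressure bounds as in Corollary 1. The standing Assumption holds, and $q_*=\underline q$. As in [6], welfare is the gross consumer surplus minus the cost,

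$$W(u):=\int_0^T\big(2b-\tfrac12b^2-a\big)\,dt.$$

The *efficiency* of a profile is $W(u)/\max_{\mathcal C}W$.

**Corollary 2** *In this market, $u^\circ$ is a VE at which no shared constraint is active, and its efficiency tends to $1-(M+1)^{-2}$ as $T\to\infty$. The limit points of the efficiencies of all equilibria form exactly the interval*

$$\Big[\frac{2M-3}{(M-1)^2},\ 1\Big].$$

*Arbitrary feasible profiles give the same interval.*

*Proof.* By (2), $\Phi(u)\le\int_0^T\big(b-\frac12b^2-\frac12\sum_ib_i^2\big)\,dt$, with equality for balanced profiles. The integrand is maximal at $b_i=1/(M+1)$, so $u^\circ$ is a VE.

By (2), (3), and (7), every feasible profile has $0\le\int_0^T(a-b)\le\bar p-\underline p$. Hence

$$\frac{2W(u)}T=\frac1T\int_0^Tb(2-b)\,dt+O(1/T).$$

The function $Q\mapsto Q(2-Q)$ maps $[\underline q,1]$ onto the stated interval and maps $q_0$ to $1-(M+1)^{-2}$. By Corollary 1, every constant $Q\in[\underline q,1]$ is a limit of equilibrium sales. The choice $Q=1$ shows that $2\max_{\mathcal C}W/T\to1$, and all claims follow. □

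The value $Q=1/2$ is the cartel quantity, and $Q=1$ is the competitive one. Already for three firms, these two and all paths between them are limits of exact equilibria. As $M$ grows in this family, the efficiency of the VE tends to one, while that of the worst equilibrium is asymptotic to $2/M$.

## 6 Conclusion

For the inviscid game with a constant reference state, variational equilibria exist and have unique sales without any regularization. No such conclusion extends to all generalized Nash equilibria. Under our assumptions on damping and capacities, every slow schedule is a limit of profiles from which no firm can move. With small firms, a wide pressure band, and a long horizon, equilibrium places no restriction on sales beyond feasibility. Predictions about prices and welfare in this model thus rest on the variational selection.

The result has limits. The exact equilibria use discontinuous flows, and for smooth flows we obtain only approximate equilibria. The excess flow that rules out a deviation is exponentially small in the damping, so the lock relies on exact enforcement of the flow bound inside the pipe. We make no claim for positive viscosity, nonlinear friction, or weakly damped pipes.

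## A An Elementary Inequality

**Lemma 4** *Let $2\le\mu\le\nu$ and $\psi(x)=1-e^{-\nu y}-(1-e^{-\nu})\chi(x)$. Then $\psi\ge c_\psi\omega$ for some $c_\psi>0$, and $\gamma<\min\{\psi'(0),\,3/4\}$.*

*Proof.* Put $k_d:=d/(1-e^{-d})$, with $k_0:=1$. Then $k_d=\frac d2+\frac d2\coth\frac d2\ge1+\frac d2$, and

$$\psi'(x)=e^{-dy}\big((1-e^{-\nu})k_d-\nu e^{-\mu y}\big).$$

The second factor is strictly decreasing in $x$, and $\psi(0)=\psi(1)=0$. Hence $\psi'(0)>0>\psi'(1)$ and $\psi>0$ on $(0,1)$. This gives the first claim.

Next, $(1-e^{-\mu-\nu})^{-1}\le(1-e^{-4})^{-1}<1.02$, so that

$$e^\nu\gamma<1.02\,(\mu^2+\mu d),\qquad e^\nu\psi'(0)=(e^\mu-1)k_d-\mu\ge(e^\mu-1-\mu)+\tfrac12(e^\mu-1)\,d.$$

The functions $(e^\mu-1-\mu)/\mu^2$ and $(e^\mu-1)/(2\mu)$ are increasing and exceed $1.09$ at $\mu=2$. Thus $\gamma<\psi'(0)$. Finally, $\gamma<1.02\,\nu^2e^{-\nu}\le4.08\,e^{-2}<3/4$. □
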